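# Firm solutions beyond the Bézout order and a question of Kollár

Claude

*Autonomous unpublished manuscript*

**Abstract** Consider a multiobjective fractional program with componentwise orders and polynomial data of degree at most $d$ in $n$ variables. By an effective Łojasiewicz inequality of Kollár, every strict local solution is firm of order $\binom{n-1}{\lfloor (n-1)/2\rfloor}d^n$. In 1999 Kollár raised the question whether this exponent can be replaced by the Bézout number $d^n$. We give a negative answer. The worst order exceeds $d^n$ whenever $n\ge7$ and $d\ge450$. For every $\gamma\in(1,\sqrt2)$, it is at least $(\gamma d)^n$ once $n$ and $d$ are large. For large $d$, and $n$ large in terms of $d$, we also construct real equations having an isolated zero with Łojasiewicz exponent at least $(1.05d)^n$, and a single polynomial having a strict local minimum of order at least $(0.525d)^n$. All the examples are explicit.

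**Keywords** Multiobjective fractional programming · Firm solutions · Higher-order optimality conditions · Łojasiewicz exponent · Hölder error bounds

**Mathematics Subject Classification** 90C29 · 90C32 · 14P10

## 1 Introduction

Sufficient optimality conditions in vector optimization usually show that a point is a firm solution of some order $r$. This means that moving a small feasible distance $t$ worsens some objective by at least a fixed multiple of $t^r$, see, e.g., Jiménez (2002). For multiobjective fractional programs without convexity, Khanh and Tung (2015) gave such conditions for $r=1$ and $r=2$. Their work leaves the question of how high an order is needed to recognize every strict solution when convexity is absent.

For polynomial data of degree at most $d$ in $n$ variables, with componentwise orders, this is a question about Łojasiewicz exponents. Over the complex numbers, the optimal exponent at an isolated zero is $d^n$ (Kollár 1988; Ji et al. 1992). Over the reals, Gwoździewicz (1999) obtained the bound $(d-1)^n+1$ for one polynomial at a strict local minimum. Kollár (1999) obtained $\binom{n-1}{\lfloor (n-1)/2\rfloor}d^n$ for a maximum of polynomials, and suggested in his Remark 5 that $d^n$ might be enough. Later estimates allow nonisolated zeros and give error bounds, see Kurdyka and Spodzieja (2014), Li et al. (2015), and Basu and Mohammad-Nezhad (2024). All of these upper bounds lie above $d^n$ by a factor at least exponential in $n$, yet we know of no earlier system of equations or inequalities whose exponent at an isolated solution exceeds $d^n$. For one polynomial, the standard example has exponent $2(d/2)^n$, and the better examples recorded by Kollár gain only a constant factor.

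We show that an exponential factor is unavoidable in large degree. Let $L(n,d)$ be the worst order of a strict local solution. For $n\ge5$ and $d\ge6n^2$, our lower bound and Kollár's upper bound give

$$\frac{2^{n/2}}{4n}\,d^n\ \le\ L(n,d)\ \le\ 2^{n-1}d^n .$$

Moreover, $L(n,d)/d^n$ grows exponentially in $n$ for each fixed $d\ge300$. The examples have no constraints and have constant denominators, so they answer Kollár's question in its original form.

The construction starts from the classical chain $x_{j+1}=x_j^{a}$. Instead of setting each ratio $x_j^a/x_{j+1}$ equal to one, we use $2k$ such ratios as the unknowns of a second problem. This problem consists of conditions linear in the ratios and one inequality for their product. The equality case of the arithmetic-geometric mean inequality then forces further squarings, which multiply the order by about $2^k$. The product has degree about $2ka$, but we arrange that it is a $2k$-th power, and taking the root costs only a factor $2k$ in the order.

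Section 2 formulates the problem and relates firmness to Łojasiewicz exponents. Section 3 provides two rules for building examples. Lower bounds for several objectives are proved in Sect. 4. Systems of equations and scalar problems need a different construction, given in Sect. 5.

## 2 Preliminaries

All polynomials are real, all norms are Euclidean, and $d\ge2$. We write $u\asymp v$ if $u$ and $v$ are positive and $u/v$ stays between two positive constants for all small positive values of the parameter. The problem under study is

$$\min\ \varphi(x):=\left(\frac{f_1(x)}{g_1(x)},\dots,\frac{f_m(x)}{g_m(x)}\right)\quad\text{s.t.}\quad h(x)\in-K. \tag{P}$$

Here $x\in\mathbb R^n$, the ordering cone is $C=\mathbb R^m_+$, and $K=\mathbb R^l_+$. The functions $f_i,g_i,h_j$ are polynomials of degree at most $d$, and no $g_i$ vanishes at the point considered. The feasible set is denoted by $S$.

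**Definition 2.1** (cf. Khanh and Tung 2015) Let $x_0\in S$ and $r>0$.

(i) $x_0$ is a *local weak solution* if $\varphi(x)-\varphi(x_0)\notin-\operatorname{int}C$ for all $x\in S$ near $x_0$. It is a *strict local solution* if $\varphi(x)-\varphi(x_0)\notin-C$ for all $x\in S\setminus\{x_0\}$ near $x_0$.

(ii) $x_0$ is a *local firm solution of order $r$* if, for some $c>0$ and all $x\in S$ near $x_0$,
$$\operatorname{dist}(\varphi(x_0),\varphi(x)+C)\ge c\|x-x_0\|^r .$$

The *order* of a strict local solution is the infimum of the numbers $r$ in (ii). We let $L(n,d)$ be the supremum of these orders over all problems (P), with $m$ and $l$ arbitrary.

Let $\Phi$ be continuous, zero at the origin and positive on a punctured neighborhood of it. Its Łojasiewicz exponent $\mathcal L(\Phi)$ is the infimum of those $r>0$ for which $\Phi(x)\ge c\|x\|^r$ near the origin, with some $c>0$.

**Theorem 2.1** (Kollár 1999, Theorem 4) *Let $\Phi$ be the maximum of finitely many polynomials of degree at most $d$ on $\mathbb R^n$, and put $r=\binom{n-1}{\lfloor (n-1)/2\rfloor}d^n$.*

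(i) *If $\Phi(x)>0$ for all small $x\neq0$, then $\Phi(x)\ge c\|x\|^{r}$ near the origin, for some $c>0$.*

(ii) *If $\Phi(x)>0$ for all large $x$, then $\Phi(x)\ge c\|x\|^{-r}$ for all large $x$, for some $c>0$.*

Kollár's question is whether $r=d^n$ is admissible in this theorem. The proofs of our lower bounds do not use the theorem.

**Proposition 2.1** *$L(n,d)$ is the supremum of $\mathcal L(\Phi)$ over all $\Phi$ as in Theorem* 2.1(i) *with $\Phi(0)=0$. In particular,*
$$L(n,d)\le\binom{n-1}{\lfloor (n-1)/2\rfloor}d^n\le2^{n-1}d^n .$$

*Proof* Let $x_0=0$ be a strict local solution. After changing signs in the fractions, we have $g_i(0)>0$. Put $P_i:=f_i-\varphi_i(0)g_i$, and let $\Phi$ be the maximum of all $P_i$ and $h_j$. Then $\Phi(0)=0$, and strictness says that $\Phi>0$ on a punctured neighborhood of the origin.

The distance in Definition 2.1(ii) is the norm of the positive part of the vector $(P_i(x)/g_i(x))_i$. For small feasible $x\ne0$, it is therefore comparable to $\max_iP_i(x)=\Phi(x)$. Hence the order is at most $\mathcal L(\Phi)$, with equality when there are no constraints.

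Conversely, let $\Phi$ be given. Discard the polynomials that are negative at the origin, which does not change $\Phi$ nearby. Take the others as the numerators of an unconstrained problem with $g_i=1$. □

*Example 2.1* (Kollár 1999, Example 1) Take the objectives $\pm(x_{j+1}-x_j^d)$, $1\le j<n$, and $\pm x_n^d$. The origin is a strict solution, and the largest objective equals $t^{d^n}$ at $(t,t^d,\dots,t^{d^{n-1}})$. Thus $L(n,d)\ge d^n$, with equality for $n\le2$ by Proposition 2.1.

## 3 Blocks and their calculus rules

We build the examples from systems in which all conditions but one hold exactly along a family of points.

**Definition 3.1** Let $P_0,\dots,P_q$ be polynomials of degree at most $d$ on $\mathbb R^n$ that vanish at the origin, and let $\Lambda>0$. They form an *inequality block of degree $d$ and order $\Lambda$* if

(a) the origin is the only solution of $P_0\le0,\dots,P_q\le0$;

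(b) there are points $x(t)\to0$, defined for all small $t>0$, such that $x_1(t)=t$, $P_i(x(t))\le0$ for $i\ge1$, and $0<P_0(x(t))=O(t^\Lambda)$.

They form an *equation block* of degree $d$ and order $\Lambda$ if the origin is an isolated solution of $P_0=\dots=P_q=0$, and (b) holds with $P_i(x(t))=0$ for $i\ge1$.

Part (iii) of the next proposition extends the chaining in Example 2.1. A similar step is attributed to Pemantle in Kollár (1999).

**Proposition 3.1** (i) *An inequality block of order $\Lambda$ satisfies $\mathcal L(\max_iP_i)\ge\Lambda$. An equation block of order $\Lambda$ satisfies $\mathcal L(\max_i|P_i|)\ge\Lambda$ and $\mathcal L(\sum_iP_i^2)\ge2\Lambda$.*

(ii) *In one variable, there are blocks of both kinds of degree $d$ and order $d$, with at most two polynomials.*

(iii) *Two blocks of the same kind and of degree $d$, with orders $\Lambda$ and $\Lambda'$, yield a block of that kind, of degree $d$ and order $\Lambda\Lambda'$. The numbers of variables add, as do the numbers of polynomials.*

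*Proof* (i) Evaluate at $x(t)$ and use $\|x(t)\|\ge t$.

(ii) Take $P_0=x^d$, and add $P_1=-x$ for an inequality block.

(iii) Write the blocks as $(P_i(x))$ and $(Q_i(y))$, with families $x(t)$ and $y(t)$. Let $Q_0(y)$ be the new polynomial of index zero, and let the others be
$$P_0(x)-y_1,\qquad P_i(x)\ \ (i\ge1),\qquad Q_i(y)\ \ (i\ge1).$$
A solution of the new system has $y=0$ and hence $x=0$. For equation blocks, this argument applies near the origin. The points $\big(x(t),\,y(P_0(x(t)))\big)$ satisfy (b) with order $\Lambda\Lambda'$. □

The second rule allows the ratios in a chain to vary, while a given product of them remains a perfect power.

**Proposition 3.2** *Let $e,a_1,\dots,a_N$ be positive integers and $\nu_0=0,\nu_1,\dots,\nu_N$ be integers. Assume that each*
$$c_j:=(\nu_ja_j-\nu_{j-1})/e,\qquad j=1,\dots,N,$$
*is an integer. For $x\in(\mathbb R\setminus\{0\})^{N+1}$, define*
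$$z_j(x):=\frac{x_j^{a_j}}{x_{j+1}}\ \ (j<N),\qquad z_N(x):=\frac{x_N^{a_N}}{x_{N+1}^{e}},\qquad \rho(x):=x_{N+1}^{-\nu_N}\prod_{j=1}^Nx_j^{c_j}. \tag{1}$$

(i) *One has $\prod_{j=1}^Nz_j(x)^{\nu_j}=\rho(x)^e$.*

(ii) *Let $\zeta_1,\dots,\zeta_N$ be continuous and positive on some interval $[0,\varepsilon]$, $\varepsilon>0$. For every small $t>0$, there is a point $x=x(t)$ with positive coordinates such that $x_1=t$ and $z_j(x)=\zeta_j(x_{N+1})$ for all $j$. These points tend to zero and satisfy*
$$x_{j+1}\asymp x_j^{a_j}\ \ (j<N),\qquad x_{N+1}\asymp x_N^{a_N/e}\asymp t^{a_1\cdots a_N/e}. \tag{2}$$

*Proof* (i) In the product, $x_j$ has exponent $\nu_ja_j-\nu_{j-1}$ for $j\le N$, and $x_{N+1}$ has exponent $-e\nu_N$.

(ii) For $\tau\in(0,\varepsilon]$, define successively
$$x_{N+1}:=\tau,\qquad x_N:=(\zeta_N(\tau)\tau^e)^{1/a_N},\qquad x_j:=(\zeta_j(\tau)x_{j+1})^{1/a_j}\quad(j=N-1,\dots,1).$$
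Each $\zeta_j$ lies between two positive constants, so (2) holds with $t=x_1$, uniformly in $\tau$. The coordinate $x_1$ is positive, is continuous in $\tau$, and tends to zero with $\tau$. Hence it takes every small positive value. □

## 4 Lower bounds for multiobjective problems

We begin with the auxiliary problem that the ratios will solve. It forces several products to be equal by comparing their sum with their product. The same device underlies the primal-dual potential functions of linear programming (Todd and Ye 1990).

Fix $k\ge2$. For $z\in\mathbb R^{2k}$, put $b_i:=(z_{2i}-z_{2i-1})/2$ for $i=1,\dots,k$, and $b_{k+1}:=0$. Consider the following conditions on $(z,s)\in\mathbb R^{2k}\times\mathbb R$, all of them linear in $z$:
$$b_1=s,\qquad z_{2i-1}+z_{2i}=2+2b_{i+1}\quad(i=1,\dots,k),\qquad \sum_{j=1}^{2k}z_j\le2k+s^2. \tag{3}$$

**Lemma 4.1** (i) *If $(z,s)$ satisfies* (3)*, all $z_j$ are positive, and $\prod_jz_j\ge1$, then $s=0$.*

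(ii) *There is a continuous curve $z(s)$, $s\ge0$, that satisfies* (3)*, starts at $z(0)=(1,\dots,1)$, and has $1-\prod_jz_j(s)\asymp s^{2^{k+1}}$.*

*Proof* The equations in (3) are equivalent to
$$b_1=s,\qquad z_{2i-1}=1+b_{i+1}-b_i,\qquad z_{2i}=1+b_{i+1}+b_i. \tag{4}$$
When they hold,
$$\pi_i:=z_{2i-1}z_{2i}=1+2b_{i+1}+b_{i+1}^2-b_i^2 .$$
The squares telescope on summation, which gives
$$\sum_{i=1}^k\pi_i=k+\Big(\sum_{j=1}^{2k}z_j-2k-s^2\Big).$$
So the inequality in (3) is then equivalent to $\sum_i\pi_i\le k$.

(i) The positive numbers $\pi_i$ have arithmetic mean at most one and geometric mean at least one. Hence all of them equal one, that is, $b_i^2=2b_{i+1}+b_{i+1}^2$. Starting from $b_{k+1}=0$, we get $b_k=\dots=b_1=0$.

(ii) Set $b_1:=s$, $b_{k+1}:=0$ and
$$b_{i+1}:=\sqrt{1+b_i^2}-1\quad(1\le i\le k-2),\qquad b_k:=b_{k-1}^2/2,$$
and define $z(s)$ by (4). Then $\pi_i=1$ for $i\le k-2$, while $\pi_{k-1}=1+b_k^2$ and $\pi_k=1-b_k^2$. Thus $\sum_i\pi_i=k$, so (3) holds, and $\prod_jz_j=1-b_k^4$. Finally, $b_{i+1}\asymp b_i^2$ for $i<k$, whence $b_k\asymp s^{2^{k-1}}$. □

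**Proposition 4.1** *Let $k\ge2$, $d>6k$ and $p:=\lfloor(d-4k+1)/(2k)\rfloor$. There is an inequality block of degree $d$, with $2k+1$ variables and $6k+5$ polynomials, whose order is*
$$\Lambda=p\,(2kp+1)^{2k-1}\,(2^{k+1}kp+1)\ \ge\ \frac{2^{k-1}}{k}\,(d-6k)^{2k+1}.$$

*Proof* Put $N:=2k$ and $n:=N+1$. Note that $p\ge1$ and
$$d-6k<Np\le d-2N+1. \tag{5}$$
Apply Proposition 3.2 with
$$e=N,\qquad \nu_1=\dots=\nu_N=1,\qquad a_1=Np,\qquad a_2=\dots=a_N=Np+1 .$$
Every $c_j$ equals $p$. Therefore $\rho=(x_1\cdots x_N)^p/x_n$ and $\prod_jz_j=\rho^N$.

*Step 1. The system.* Substitute $z=z(x)$ and $s=x_n^{kp}$ in (3), and multiply each condition by
$$D(x):=x_2\cdots x_N\,x_n^N .$$
This monomial has degree $2N-1$. Each of $D$, $Dz_j$, $Ds$ and $Ds^2$ is a nonconstant monomial of degree at most $Np+2N-1$, which is at most $d$ by (5). Writing each equation as two inequalities, we obtain $2k+3$ polynomial inequalities. Add the $4k+1$ inequalities
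$$x_n\ge0,\qquad x_j^d\le x_{j+1}\le x_j\quad(j=1,\dots,N), \tag{6}$$
and the inequality of index zero
$$P_0(x):=x_n-(x_1\cdots x_N)^p\le0. \tag{7}$$
All $6k+5$ polynomials have degree at most $d$ and vanish at the origin.

*Step 2. Property* (a). Suppose that $x\ne0$ is a solution. By (6), its coordinates are nonnegative, and if one of them vanishes then all do. So they are all positive. Dividing by $D(x)$, we see that $(z(x),x_n^{kp})$ satisfies (3). By (7) we have $\rho(x)\ge1$, so $\prod_jz_j(x)\ge1$. Lemma 4.1(i) now gives $x_n^{kp}=0$, a contradiction.

*Step 3. Property* (b). Let $\zeta(\tau)$ be the curve of Lemma 4.1(ii) at $s=\tau^{kp}$. Its coordinates are positive for small $\tau$. Take the points $x(t)$ given by Proposition 3.2(ii). They satisfy all the conditions derived from (3).

By (2), $x_{j+1}\asymp x_j^{\mu_j}$, where $\mu_j$ is one of $Np$, $Np+1$ and $p+1/N$. In each case $1<\mu_j<d$, so (6) holds for small $t$.

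Since $\rho>0$ and $1-\rho^N\asymp s^{2^{k+1}}$, we also have $1-\rho\asymp s^{2^{k+1}}$. Moreover, (2) gives $x_n\asymp t^{p(Np+1)^{N-1}}$. Consequently,
$$P_0(x(t))=x_n(1-\rho)\asymp x_n^{\,1+2^{k+1}kp}\asymp t^\Lambda .$$
Finally, $\Lambda\ge p\,(Np)^{N-1}\,2^kNp=2^{k-1}k^{-1}(Np)^{N+1}$, and (5) yields the stated estimate. □

**Theorem 4.1** (Lower bound) *For $k\ge2$, $d>6k$ and $n\ge1$,*
$$L(n,d)\ \ge\ \theta(k,d)^{\lfloor n/(2k+1)\rfloor}\,d^n,\qquad\text{where}\quad \theta(k,d):=\frac{2^{k-1}}k\Big(1-\frac{6k}d\Big)^{2k+1}. \tag{8}$$
*A strict solution of at least this order occurs in an unconstrained problem with at most $4n$ polynomial objectives. In particular,*

(i) *$L(n,d)>d^n$ if $n\ge7$ and $d\ge450$, and also if $n\ge11$ and $d\ge300$. For each $d\ge300$, the ratio $L(n,d)/d^n$ grows exponentially in $n$;*

(ii) *$L(n,d)\ge2^{n/2}d^n/(4n)$ if $n\ge5$ and $d\ge6n^2$;*

(iii) *for every $\gamma\in(1,\sqrt2)$, there are $n_0$ and $d_0$ such that $L(n,d)\ge(\gamma d)^n$ for all $n\ge n_0$ and $d\ge d_0$.*

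*Proof* The block of Proposition 4.1 has order at least $\theta(k,d)\,d^{2k+1}$. Using Proposition 3.1, combine $\lfloor n/(2k+1)\rfloor$ copies of it with one-variable blocks for the remaining variables. We get an inequality block in $n$ variables, with at most $4n$ polynomials, whose order is at least the right-hand side of (8). Take these polynomials as objectives and apply Propositions 3.1(i) and 2.1.

(i) The number $\theta(k,d)$ increases with $d$, and
$$\theta(3,450)=\tfrac43(0.96)^7>1.001,\qquad \theta(5,300)=\tfrac{16}5(0.9)^{11}>1.004 .$$

(ii) Take $k=\lfloor(n-1)/2\rfloor$. Then $2^{k-1}/k\ge2^{n/2}/(2n)$. By Bernoulli's inequality, $(1-6k/d)^{2k+1}\ge1-3n^2/d\ge1/2$.

(iii) Since $(2^{k-1}/k)^{1/(2k+1)}\to\sqrt2$, we can fix $k$, and then $d_0>6k$, with $\theta(k,d_0)>\gamma^{2k+1}$. For all large $n$, we have $\theta(k,d_0)^{\lfloor n/(2k+1)\rfloor}\ge\gamma^n$. Monotonicity in $d$ completes the proof. □

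So $d^n$ is not admissible in Theorem 2.1(i). Equivalently, a system of polynomial inequalities of degree $d$ in $n$ variables need not have a local Hölder error bound with exponent $d^{-n}$, even if it has exactly one solution. Here is a concrete instance.

*Example 4.1* Let $n=7$ and $d=611$, so that $k=3$ and $p=100$. Put
$$z_1=\frac{x_1^{600}}{x_2},\qquad z_j=\frac{x_j^{601}}{x_{j+1}}\ \ (2\le j\le5),\qquad z_6=\frac{x_6^{601}}{x_7^6}.$$
Multiply the conditions
$$z_2-z_1=2x_7^{300},\qquad z_4-z_3=z_1+z_2-2,\qquad z_6-z_5=z_3+z_4-2,$$
$$z_5+z_6=2,\qquad z_1+\dots+z_6\le6+x_7^{600}$$
by $x_2x_3x_4x_5x_6x_7^6$. Add (6) and $x_7\le(x_1\cdots x_6)^{100}$. Written in the form $P_i\le0$, these conditions give 23 objectives. The origin is a strict solution of order at least
$$100\cdot601^5\cdot4801>1.18\cdot611^7 .$$

These orders limit what optimality conditions can detect. Let $\varphi=(P_0,\dots,P_q)$ be an inequality block of order $\Lambda$, and let $r<\Lambda$ be a positive integer. The map $\varphi(x)-x_1^r(1,\dots,1)$ has the same derivatives as $\varphi$ at the origin up to order $r-1$. All its components are negative at $x(t)$ for small $t$, so the origin is not even a local weak solution for it. Hence no sufficient condition that is valid for smooth problems, and uses only derivatives of order below $r$ at the point, can recognize the origin as a solution for $\varphi$.

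The exponent $d^n$ is not admissible in Theorem 2.1(ii) either.

**Corollary 4.1** *Let $\gamma\in(1,\sqrt2)$. For all sufficiently large $n$ and $d$, there is a maximum $\Phi$ of finitely many polynomials of degree at most $d$, positive on $\mathbb R^n$, such that*
$$\liminf_{\|x\|\to\infty}\|x\|^r\,\Phi(x)=0\qquad\text{for every } r<(\gamma d)^n .$$

*Proof* Fix $\gamma'\in(\gamma,\sqrt2)$. The proof of Theorem 4.1(iii) gives an inequality block in $n-1$ variables of order $\Lambda\ge(\gamma'd)^{n-1}$. With one more variable $y$, put
$$\Phi(x,y):=\max\{P_0(x),\dots,P_q(x),\,1-y^{d-1}x_1\}.$$
By property (a), $\Phi$ is positive everywhere. At $x=x(t)$ and $y=t^{-1/(d-1)}$, we have $\|(x,y)\|\asymp y$ and $\Phi=O(y^{-(d-1)\Lambda})$. Finally, $(d-1)\Lambda\ge\frac12(\gamma')^{n-1}d^n\ge(\gamma d)^n$ for large $n$. □

## 5 Lower bounds for equations and scalar problems

The inequalities (6) keep nonzero solutions off the coordinate hyperplanes. To do this with an equation, we use a sum of squares, which halves one exponent $a_j$ for each free variable of the auxiliary problem. That would cancel the factor two per variable gained in Lemma 4.1. We therefore need an auxiliary problem that gains a factor three.

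It comes from a pencil of plane cubics containing three triples of lines. Such pencils are classical, and are known to produce nonisolated critical points of products of powers of linear forms, see Falk and Yuzvinsky (2007) and Cohen et al. (2011). We need only one explicit identity. For $(u,v)\in\mathbb R^2$, let
$$\ell_1:=3v-8u,\qquad \ell_2:=6v+5u,\qquad \ell_3:=3u-2v,$$
and, near the origin,
$$R(u,v):=\frac{(1-\ell_1^2)(1-\ell_2^2)(1-\ell_3^2)}{(1-49u^2)^2}.$$
For $w\in\mathbb R^k$, put $w_{k+1}:=0$ and $W(w):=\prod_{i=1}^kR(w_i,w_{i+1})$.

**Lemma 5.1** *Let $k\ge1$.*

(i) *The origin is an isolated solution of $W(w)=1$.*

(ii) *There is a continuous curve $w(s)$, defined for small $s\ge0$, with $w_1(s)=s$, $w(s)=O(s)$ and $1-W(w(s))\asymp s^{2\cdot3^k}$.*

*Proof* Expansion gives
$$\ell_1+\ell_2+\ell_3=7v,\qquad \ell_1\ell_2+\ell_1\ell_3+\ell_2\ell_3=-49u^2 .$$
With $H(u,v):=7v+\ell_1\ell_2\ell_3$, it follows that $\prod_{i=1}^3(1\pm\ell_i)=1-49u^2\pm H$. Hence
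$$R(u,v)=1-\left(\frac{H(u,v)}{1-49u^2}\right)^2,\qquad H(u,0)=-120u^3. \tag{9}$$

(i) For small $w$, every factor of $W$ lies in $(0,1]$. So $W(w)=1$ forces $H(w_i,w_{i+1})=0$ for all $i$. Starting from $w_{k+1}=0$ and using (9), we get $w_k=\dots=w_1=0$.

(ii) Since $\partial H/\partial v=7$ at the origin, the equation $H=0$ defines an analytic function $v=\psi(u)=\frac{120}7u^3+o(u^3)$. Put $w_1:=s$ and $w_{i+1}:=\psi(w_i)$ for $i<k$. Then $w_k\asymp s^{3^{k-1}}$ and $1-W(w)=1-R(w_k,0)\asymp w_k^6$. □

**Proposition 5.1** *Let $k\ge1$, $e:=6k+1$ and $d\ge4e$. There is an equation block of degree $d$ in $8k+2$ variables whose order satisfies*
$$\Lambda\ \ge\ \frac2e\left(\frac32\right)^k(d-2e)^{8k+1}.$$

*Proof* Put $N:=8k$, and factor $W=\prod_{j=1}^NZ_j^{\nu_j}$ into affine functions as follows. For $i\le k$, let $Z_i:=1+7w_i$ and $Z_{k+i}:=1-7w_i$, both with exponent $-2$. The remaining $6k$ factors are $1\pm\ell_1$, $1\pm\ell_2$ and $1\pm\ell_3$, evaluated at $(w_i,w_{i+1})$, each with exponent $1$. Every $Z_j$ depends on at most two of the $w_i$, and $Z_j(0)=1$.

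Since $e$ is odd, $\nu_1,\dots,\nu_N$ are invertible modulo $e$. With $\nu_0=0$, we can thus choose integers $a_j$ such that $\nu_ja_j\equiv\nu_{j-1}\pmod e$ and
$$\frac d2-e<a_j\le\frac d2\quad(j\le k),\qquad d-2-e<a_j\le d-2\quad(j>k). \tag{10}$$
All $a_j$ exceed $e$. Define $z_j(x)$ and $\rho(x)$ by (1), and put
$$w_i(x):=\frac{z_i(x)-1}7=\frac{x_i^{a_i}-x_{i+1}}{7x_{i+1}}\qquad(i=1,\dots,k).$$

*Step 1. The system.* The variables are $x_1,\dots,x_{N+1}$ and $y$. We impose
$$\sum_{i=1}^k(x_i^{a_i}-x_{i+1})^2+\sum_{j=k+2}^{N+1}x_j^2+y^2=x_{k+1}^4, \tag{11}$$
$$z_j(x)=Z_j(w(x))\qquad(j=k+1,\dots,N), \tag{12}$$
$$w_1(x)=x_{N+1}^{d-1}. \tag{13}$$
Equation (11) has degree at most $d$ by (10). Multiply (13) by $x_2$, which gives an equation of degree $d$. Multiply the $j$-th equation in (12) by the denominator of $z_j$, and by $x_{i+1}$ for each of the at most two variables $w_i$ occurring in $Z_j$. The result has degree at most $\max\{a_j+2,\ e+1+d/2\}\le d$.

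Write $\rho=M_+/M_-$ with coprime monomials $M_\pm$, and add the equation
$$P_0:=M_--M_+=0 .$$
The exponents in (1) satisfy $-2d/e\le c_j<0$ for $j\le2k$, and $0<c_j\le d/e$ for $j>2k$. Also $\nu_N=1$. Therefore
$$\deg M_+\le6kd/e<d,\qquad \deg M_-\le4kd/e+1\le d .$$
All the polynomials obtained vanish at the origin.

*Step 2. The origin is isolated.* Let $(x,y)$ be a small solution and put $\xi:=|x_{k+1}|\le1/2$. If $\xi=0$, then every square in (11) vanishes, and so $(x,y)=0$.

Suppose that $\xi>0$. By (11), $|x_i^{a_i}-x_{i+1}|\le\xi^2$ for $i\le k$. If $|x_{i+1}|\ge\xi$, this gives
$$|x_i|^{a_i}\ge\xi-\xi^2\ge\xi^{a_i}.$$
By downward induction, $|x_i|\ge\xi$ for all $i\le k+1$. Thus $w(x)$ is defined and $|7w_i(x)|\le\xi$. In particular, $w(x)$ is small.

We may now cancel the factors $x_{i+1}$, $i\le k$, introduced in (12). These equations become $x_j^{a_j}=Z_j(w(x))\,x_{j+1}$, with $x_{N+1}^e$ in place of $x_{j+1}$ when $j=N$. They show successively that $x_{k+2},\dots,x_{N+1}$ are nonzero. Hence $z_j(x)=Z_j(w(x))$ for every $j$; for $j\le k$ this holds by the definition of $w(x)$.

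From $P_0=0$ and Proposition 3.2(i), we get $W(w(x))=\rho(x)^e=1$. Lemma 5.1(i) gives $w(x)=0$. Then (13) gives $x_{N+1}=0$, a contradiction.

*Step 3. Property* (b). Let $w(s)$ be the curve of Lemma 5.1(ii), and apply Proposition 3.2(ii) to $\zeta_j(\tau):=Z_j(w(\tau^{d-1}))$. At the resulting points $x=x(t)$, the vector $w(x)$ equals $w(s)$ with $s=x_{N+1}^{d-1}$. So (12) and (13) hold.

By (2) and $a_j>e\ge7$, we have $x_j=o(x_{k+1}^2)$ for $j\ge k+2$. For $i\le k$,
$$x_i^{a_i}-x_{i+1}=7w_ix_{i+1}=O(x_{N+1}^{d-1})=o(x_{k+1}^2).$$
Thus (11) has a real solution $y(t)$ for small $t$, and $y(t)\to0$.

Finally, $\rho>0$ and $\rho^e=W(w(s))$, so
$$0<P_0=M_-\,(1-\rho)=O\big(x_{N+1}^{\,2\cdot3^k(d-1)}\big).$$
By (2), the block has order $\Lambda=2\cdot3^k(d-1)\,a_1\cdots a_N/e$. The stated estimate follows from (10). □

**Theorem 5.1** (Lower bound) *Let $1<\gamma<(3/2)^{1/8}=1.0519\ldots$ There is $d_0$ such that, for each $d\ge d_0$ and all $n$ sufficiently large in terms of $d$ and $\gamma$, the following assertions hold.*

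(i) *There are polynomials $P_0,\dots,P_q$ of degree at most $d$ on $\mathbb R^n$, with an isolated common real zero at the origin, such that $\mathcal L(\max_i|P_i|)\ge(\gamma d)^n$.*

(ii) *There is a polynomial of degree at most $d$ on $\mathbb R^n$ having a strict local minimum of order at least $(\gamma d/2)^n$.*

*Proof* (i) Take $k=\lfloor\sqrt d\rfloor$ in Proposition 5.1, which is allowed for large $d$, and put $n_*:=8k+2$. Then
$$\frac{\Lambda^{1/n_*}}{d}\ \ge\ \Big(\frac2{ed}\Big)^{1/n_*}\Big(\frac32\Big)^{k/n_*}\Big(1-\frac{2e}d\Big)\ \longrightarrow\ \Big(\frac32\Big)^{1/8}\qquad(d\to\infty).$$
So $\Lambda^{1/n_*}>\gamma d$ for all large $d$. Fix such a $d$. Combining $\lfloor n/n_*\rfloor$ copies of this block with one-variable blocks, we obtain an equation block in $n$ variables of order at least $\Lambda^{n/n_*-1}$. This exceeds $(\gamma d)^n$ for large $n$. Now apply Proposition 3.1(i).

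(ii) Choose $\gamma'$ strictly between $\gamma$ and $(3/2)^{1/8}$. For large $d$, we have $\gamma'\lfloor d/2\rfloor\ge\gamma d/2$. Take the block constructed in (i) for $\gamma'$ and degree $\lfloor d/2\rfloor$. By Proposition 3.1(i), the sum of the squares of its polynomials has the required properties. □

By the complex bound $d^n$, the origin in Theorem 5.1(i) cannot be an isolated complex zero. The exponential excess is therefore specific to real zeros, and it does not depend on allowing inequalities.

## 6 Conclusion

We have studied the order of firmness needed to cover all strict local solutions of multiobjective fractional programs with polynomial data and componentwise orders. For $n\ge7$ and $d\ge450$ it is larger than the Bézout number $d^n$, which answers Kollár's question negatively. For large $n$ and $d$ it lies between $((\sqrt2-o(1))d)^n$ and $(2d)^n$, so his binomial coefficient cannot be replaced by any subexponential function of $n$. For large $d$, and $n$ large in terms of $d$, the standard examples for real equations and for a single polynomial can also be improved exponentially.

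Three questions remain open. We have not determined the optimal constant between $\sqrt2$ and $2$. We do not know whether $d^n$ suffices for $3\le n\le6$. Finally, our constructions give no improvement in small degrees, and in particular none for quadratic data.
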